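# TWO-SIDED ERROR BOUNDS FOR WEIGHTED INTEGRATION OF THE FRACTIONAL WIENER PROCESS OVER $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study integration of the isotropic fractional Wiener process with parameter $0<\beta<1$ against any nonnegative weight with a finite moment of order $\beta$. Let $\lambda_j$ be the covariance eigenvalues, in the weighted $L_2$ space, of the process with parameter $\beta/2$. We give an unbiased $n$-point Monte Carlo quadrature with average error at most $4n^{-1/2}\sum_{j>n/4}\lambda_j$. Every unbiased $n$-point quadrature has error at least $c\,n^{-1/2}\sum_{j>n}\lambda_j$, where $c>0$ depends only on $\beta$. When bias is allowed, the minimal error is $(\sum_{j>n}\lambda_j^2)^{1/2}$, up to factors in the error and in $n$ that depend only on $d$ and $\beta$.

## 1. INTRODUCTION

The cost of approximating a weighted integral

$$I(f)=\int_{\mathbb R^d}f(x)\,d\mu(x),\qquad d\mu(x)=\rho(x)\,dx,$$

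depends on the weight as much as on the integrand. Gajda, Li, Plaskota, and Wasilkowski [7] studied this problem when $f$ is the isotropic fractional Wiener process with parameter $\beta$. The integral then exists almost surely if and only if

$$\int_{\mathbb R^d}|x|^\beta\,d\mu(x)<\infty,\tag{1}$$

where $|\cdot|$ is the Euclidean norm. They assumed that $\beta\le1/2$ and that $\rho$ is radial, with a locally Riemann integrable and eventually nonincreasing profile. Their main theorem gives a stratified Monte Carlo algorithm with

$$\limsup_{n\to\infty}\sqrt n\cdot\operatorname{error}(\mathcal Q_n)\le\int_{\mathbb R^d}|x|^\beta\,d\mu(x).\tag{2}$$

Known methods meet three obstacles when one asks for the true error for a given weight.

1. *Sharp rates need regular weights.* The order $n^{-1/2-\beta/d}$ goes back to Wasilkowski [17] for the cube and $\beta=1/2$. Plaskota, Ritter, and Wasilkowski obtained it for suitable radial weights [12] and studied optimal designs on the half-line [13]. Recently, Colasanto, Focardi, Fornasier, and Mattesini [4] found the order of the best equal-weight rules for compactly supported Ahlfors regular measures. Bandoni, Robert, and Stoehr [1] treated Sobolev kernels of integer order under doubling and tail conditions. The constants in these results depend on the weight and on $d$.

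2. *General upper bounds need more than (1).* One can approximate $f$ in $L_2(\mu)$ and integrate the remainder by Monte Carlo, as in [17]. The resulting bound is finite only if $\mu$ has a moment of order $2\beta$.

3. *Lower bounds are hard to make uniform in $d$.* Bump functions give constants that depend on $d$. The Schur product technique of Vybíral [16], developed in [9, 10], avoids bumps and leads to eigenvalue tails. It applies, however, to kernels that are squares, or sums of squares with constant diagonal.

We give two-sided bounds for every $0<\beta<1$ and every nonnegative weight satisfying (1). The starting point is that the constant in (2) is a trace: it is the sum of the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ in $L_2(\mu)$ of the fractional Wiener covariance with *half* the parameter. We show that the trace can be replaced by its tail. An unbiased algorithm $\mathcal Q_n^*$ satisfies

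$$\sqrt n\cdot\operatorname{error}(\mathcal Q_n^*)\le\min\Big\{\sum_{j\ge1}\lambda_j,\ 4\sum_{j>n/4}\lambda_j\Big\}\qquad(n\ge1).$$

Thus the bound in (2) holds for each $n$, and the limit is zero.

Our main contribution is the converse. No unbiased $n$-point quadrature has error below $c\,n^{-1/2}\sum_{j>n}\lambda_j$, and $c>0$ is independent of the weight, of $n$, and of $d$. For a probability weight with a moment of order greater than $\beta$, the same holds for all algorithms, up to the square root of a logarithm. We also determine the minimal error of all algorithms under (1) alone. It is the $\ell_2$-tail of the same sequence, up to factors in the error and in $n$ that depend on $d$ and $\beta$ but not on the weight.

The algorithm combines known devices: control variates, importance sampling, and volume sampling [2, 5, 8]. The lower bounds that are uniform in $d$ use the trace–rank inequality behind [9, 16], together with two new facts. First, the covariance kernel dominates a square adapted to any given set of nodes (Lemma 1). Second, suitable powers of the conditional variances for different parameters are comparable, uniformly in $d$ (Lemma 2).

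We count function values only. Unlike the method of [7], ours requires precomputation and sampling from a density that depends on the weight.

## 2. THE ALGORITHM

Let $0<\beta<1$ and $\gamma=\beta/2$. We allow $\mu$ to be any nonnegative Borel measure on $\mathbb R^d\setminus\{0\}$ that satisfies (1). For $0<a<1$ put

$$K_a(x,y)=\tfrac12\big(|x|^{2a}+|y|^{2a}-|x-y|^{2a}\big),$$

and let $H_a$ be the Hilbert space with this reproducing kernel. The integrand $f$ is the zero mean Gaussian process with covariance $K_\beta$, so $f(0)=0$.

The integral operator with kernel $K_\gamma$ on $L_2(\mu)$ is nonnegative and has trace $\int|x|^\beta d\mu$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, completed by zeros if necessary. They are also the eigenvalues of the form $\int h^2d\mu$ on $H_\gamma$. Set

$$\tau_n=\sum_{j>n}\lambda_j,\qquad s_n=\Big(\sum_{j>n}\lambda_j^2\Big)^{1/2}.$$

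An *$n$-point quadrature* is a rule $\mathcal Q(f)=\sum_{i=1}^nv_if(x_i)$. Its nodes and real coefficients may be random, independently of $f$. It is *unbiased* if $\mathbb E\,\mathcal Q(h)=I(h)$ for every $h\in H_\beta$. Its error is

$$\operatorname{error}(\mathcal Q)=\big(\mathbb E\,(I(f)-\mathcal Q(f))^2\big)^{1/2},$$

with expectation over both $f$ and $\mathcal Q$. Let $e_n$ be the infimum of the errors of all $n$-point quadratures, biased or not. Deterministic quadratures give the same infimum. Since $f$ is Gaussian, so do arbitrary adaptive and nonlinear algorithms using $n$ function values; see [14].

For a finite set $X\ni0$, let $K_a^X$ be the covariance of the process with parameter $a$ conditioned on its values on $X$. Write

$$P_a(x)=P_a(x;X)=K_a^X(x,x)^{1/2}.$$

Let $A_Xf$ be the conditional mean of $f$ given its values on $X$. It is linear in these values.

Given an integer $0\le k<n/2$, the algorithm has two steps. First, choose $X$, consisting of $0$ and at most $2k$ other points, such that

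$$\int P_\gamma(x;X)^2\,d\mu(x)\le2\tau_k.\tag{3}$$

Section 3.2 shows that volume sampling produces such a set. Second, put $Z=\int P_\beta\,d\mu$, draw $t_1,\dots,t_{n-2k}$ independently from $Z^{-1}P_\beta\,d\mu$, and return

$$\mathcal Q_{n,k}(f)=I(A_Xf)+\frac{Z}{n-2k}\sum_{i=1}^{n-2k}\frac{(f-A_Xf)(t_i)}{P_\beta(t_i)}.$$

The sum is omitted if $Z=0$. This is an unbiased $n$-point quadrature. We define $\mathcal Q_n^*=\mathcal Q_{n,0}$ if $\tau_0\le4\tau_{\lfloor n/4\rfloor}$, and $\mathcal Q_n^*=\mathcal Q_{n,\lfloor n/4\rfloor}$ otherwise.

**Theorem 1.** *Let $0<\beta<1$, $d\ge1$, $n\ge1$, and let $\mu$ satisfy (1).*

*(a) We have*

$$\operatorname{error}(\mathcal Q_n^*)\le n^{-1/2}\min\{\tau_0,\ 4\tau_{\lfloor n/4\rfloor}\}.$$

*(b) Every unbiased $n$-point quadrature satisfies*

$$\operatorname{error}(\mathcal Q)\ge c\,n^{-1/2}\tau_n,$$

*where $c>0$ depends only on $\beta$.*

*(c) Suppose that $\mu$ is a probability measure, that $M=(\int|x|^qd\mu)^{\beta/q}<\infty$ for some $q>\beta$, and that $\tau_n>0$. Then*

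$$e_n\ge\frac{c\,\tau_n}{\sqrt{n\log(2M/\tau_n)}},$$

*where $c>0$ depends only on $\beta$ and $q$.*

In particular, $\mathcal Q_{4n}^*$ is as accurate as the best unbiased $n$-point quadrature, up to a factor depending only on $\beta$.

**Theorem 2.** *For $0<\beta<1$ and $d\ge1$ there is an integer $C=C(d,\beta)$ such that, for every $\mu$ satisfying (1) and every $n\ge1$,*

$$e_{Cn}\le C\,s_n\qquad\text{and}\qquad s_{Cn}\le C\,e_n.$$

## 3. PROOFS

We call a kernel *positive* if it is positive semidefinite, and write $R\preceq R'$ if $R'-R$ is positive. Products and powers of kernels are pointwise. By Schur's theorem, multiplication by a positive kernel preserves $\preceq$. For a signed measure $\sigma$ and a function $u$, put

$$\|\sigma\|_R^2=\iint R\,d\sigma\,d\sigma,\qquad(u\otimes u)(x,y)=u(x)u(y).$$

Then $\|u\sigma\|_R=\|\sigma\|_{(u\otimes u)R}$.

A deterministic quadrature is a finitely supported signed measure $\nu$, and its error is $\|\mu-\nu\|_{K_\beta}$. Similarly, $P_a(x;X)$ is the minimum of $\|\delta_x-\nu\|_{K_a}$ over $\nu$ supported on $X$. Adding a multiple of $\delta_0$ changes neither norm.

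Let $c_\theta=\theta/(2\Gamma(1-\theta))$, so that $v^\theta/2=c_\theta\int_0^\infty(1-e^{-tv})t^{-1-\theta}dt$ for $v\ge0$ and $0<\theta<1$. For $0<a<b\le1$, $\theta=a/b$, and $\Phi_t(x,y)=\exp(-t|x-y|^{2b})$, this gives

$$\|\sigma\|_{K_a}^2=c_\theta\int_0^\infty\|\sigma\|_{\Phi_t}^2\,t^{-1-\theta}\,dt\tag{4}$$

whenever $\sigma$ is finite, has total mass zero, and satisfies $\int|x|^ad|\sigma|<\infty$. Indeed, $K_a$ is the corresponding mixture of the positive kernels $\Phi_t(x,y)-\Phi_t(x,0)-\Phi_t(0,y)+1$. By the Cauchy–Schwarz inequality, the mixture of their absolute values is at most $|x|^a|y|^a$, so Fubini's theorem applies.

### 3.1. Conditional variances

**Lemma 1.** *Let $0<a<b<1$, let $\theta$ and $\Phi_t$ be as in (4), and let $X\ni0$ be finite. Then:*

*(i) $\|\delta_x-\nu\|_{\Phi_t}^2\ge1-\exp(-2tP_b(x)^2)$ for every $\nu$ supported on $X$;*

*(ii) $2P_a^2\ge(2P_b^2)^\theta$;*

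*(iii) there is a continuous positive kernel $\Lambda$ with*

$$\Lambda(x,x)=2^{\theta/2-1}P_b(x)^\theta\qquad\text{and}\qquad\theta(1-\theta)\Lambda^2\preceq K_a.$$

*Proof.* Put $K=K_b^X$ and $D(x,y)=|x-y|^{2b}+2K(x,y)$. Split the process with parameter $b$ into its conditional mean and the independent remainder. This gives

$$D(x,y)=V(x,y)+P_b(x)^2+P_b(y)^2,$$

where $V$ is the variance of the increment of the conditional mean. Hence $D\ge2|K|$, and $e^{-tD}$ is positive by Schoenberg's theorem [15]. Every term of the expansion

$$\Phi_t=\sum_{j\ge0}\frac{(2tK)^j}{j!}\,e^{-tD}\tag{5}$$

is therefore positive.

The terms with $j\ge1$ vanish when either argument lies in $X$, and their sum at $(x,x)$ is $1-\exp(-2tP_b(x)^2)$. This proves (i). Inserting (i) into (4) proves (ii).

For (iii), set

$$\Lambda=KD^{\theta/2-1}=\frac1{\Gamma(1-\theta/2)}\int_0^\infty Ke^{-tD}t^{-\theta/2}\,dt,$$

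with value zero where $D=0$. This kernel is positive and has the stated diagonal. It is continuous because $|\Lambda|\le D^{\theta/2}/2$. Keeping only the term $j=2$ of (5) in (4), we get

$$\|\sigma\|_{K_a}^2\ge2c_\theta\Gamma(2-\theta)\|\sigma\|_{\Lambda^2}^2=\theta(1-\theta)\|\sigma\|_{\Lambda^2}^2$$

for finitely supported $\sigma$ of mass zero. Both kernels vanish when an argument is $0$, so the condition on the mass can be dropped. $\square$

The next lemma reverses (ii). For fixed $d$ it follows from Pitt's strong local nondeterminism [11]; the point here is that the constant does not depend on $d$. The proof uses a telescoping sum over scales, as in Littlewood–Paley theory.

**Lemma 2.** *For $0<a<b<1$ there is $c=c(a,b)>0$ such that*

$$P_b(x;X)^{1/b}\ge c\,P_a(x;X)^{1/a}$$

*for every $d$, every finite $X\subset\mathbb R^d$ containing $0$, and every $x$.*

*Proof.* By inserting finitely many intermediate parameters, we may assume $b<2a$. The case $P_a(x)=0$ is trivial, so by dilation we may assume $P_a(x)=1$. We must bound $\varepsilon=P_b(x)$ from below, and may assume $\varepsilon\le1$. Constants in this proof depend only on $a$ and $b$.

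Choose $\sigma_0$ and $\sigma$ of mass zero, each of the form $\delta_x-\nu$ with $\nu$ supported on $X$, such that $\|\sigma_0\|_{K_a}=1$ and $\|\sigma\|_{K_b}=\varepsilon$. The function

$$g=K_a^X(\cdot,x)=\int K_a(\cdot,z)\,d\sigma_0(z)$$

vanishes on $X$ and equals $1$ at $x$. Therefore $g^2\sigma=\delta_x$.

*Step 1: splitting $g$ into scales.* Put $G_s(y,z)=e^{-s|y-z|^2}$, $dm(s)=c_as^{-1-a}ds$, $t_k=2^k$, and $v_s=\int G_s(\cdot,z)\,d\sigma_0(z)$. For $l\ge1$ and $k\ge0$ define

$$g_l=\int_{t_{l-1}}^{t_l}v_s\,dm(s),\qquad N_l=\int_{t_{l-1}}^{t_l}G_s\,dm(s),\qquad D_k=\int_0^{t_k}(1-G_s)\,dm(s).$$

By (4), $\int\|\sigma_0\|_{G_s}^2dm(s)=1$. The Cauchy–Schwarz inequality then gives $g_l\otimes g_l\preceq N_l$, and in particular $|g_l|\le Ct_l^{-a/2}$. Hence

$$S_k=g-\sum_{l>k}g_l\qquad\text{satisfies}\qquad|g-S_k|\le Ct_k^{-a/2}.$$

For finitely supported $\eta$ of mass zero, the polarized form of (4) yields

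$$\Big(\int S_k\,d\eta\Big)^2=\Big(\int_0^{t_k}\!\!\int v_s\,d\eta\,dm(s)\Big)^2\le\int_0^{t_k}\|\eta\|_{G_s}^2\,dm(s)=-\iint D_k\,d\eta\,d\eta.$$

Thus $D_k(y,z)-\frac12(S_k(y)-S_k(z))^2$ is conditionally negative definite.

*Step 2: two kernels at each scale.* Let $\kappa=(1-a)/(4c_a)$, and put

$$W_k=\int_0^\infty G_{t_ks}\,e^{-s}ds,\qquad R_k=W_k\exp(-\kappa t_k^aD_k),\qquad u_k=(\kappa t_k^a)^{1/2}S_k.$$

Step 1 and Schoenberg's theorem give

$$R_k(y,z)=\exp\big(-\tfrac12(u_k(y)-u_k(z))^2\big)\,R_k'(y,z),\tag{6}$$

where $R_k'$ is positive and equals $1$ on the diagonal.

Let $\xi$ be the sum of the points of a Poisson process on $(0,1)$ with intensity $\kappa\,dm$. Then $\mathbb E\xi=1/4$, $\mathbb Ee^\xi<\infty$, and $\exp(-\kappa t_k^aD_k)=\mathbb E\,G_{t_k\xi}$. Consequently

$$R_k=\int_0^\infty G_{t_ks}\,r(s)\,ds,\qquad r(s)=e^{-s}\,\mathbb E\big(e^\xi\mathbf 1_{\{\xi<s\}}\big).$$

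We have $r(s)\le Ce^{-s}$ for all $s$. By Markov's inequality, $r(s)\ge e^{-s}/2$ for $s\ge1/2$.

For $k\le l$ we can write $W_k=\mathbb E\,G_{t_l\zeta}$, where $\zeta$ is exponential with mean at most $1$. Hence $W_kN_l=t_l^{-a}\int G_{t_ls}\,\tilde r(s)\,ds$, where $\tilde r(s)=0$ for $s<1/2$ and $\tilde r(s)\le C\,\mathbb P(\zeta>s-1)\le Ce^{-s}$. Comparing the mixing densities gives $W_kN_l\preceq Ct_l^{-a}R_l$ and $R_l\preceq CW_l$. Writing $\|\cdot\|_k=\|\cdot\|_{W_k}$, we obtain, for every finitely supported $\eta$,

$$\|g_l\eta\|_k\le Ct_l^{-a/2}\|\eta\|_{R_l}\quad(k\le l),\qquad\|\eta\|_{R_k}\le C\|\eta\|_k.\tag{7}$$

Since $e^{-s}\le Cs^{-1-b}$, formula (4) also gives

$$\|\sigma\|_k\le Ct_k^{b/2}\varepsilon.\tag{8}$$

*Step 3: an interpolation inequality.* By (6), $R_l=\exp(u_l\otimes u_l)R''$ with $R''$ positive. Put $p_j=\|u_l^j\sigma\|_{R''}^2/j!$. Expanding the exponential, we find

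$$\|\sigma\|_{R_l}^2=\sum_jp_j,\qquad\|u_l\sigma\|_{R_l}^2=\sum_jjp_j,\qquad\|u_l^2\sigma\|_{R_l}^2=\sum_jj(j-1)p_j.$$

Use $j\le1+\sqrt{j(j-1)}$ and the Cauchy–Schwarz inequality, and divide by $\kappa t_l^a$. With (7), this yields

$$\|S_l\sigma\|_{R_l}^2\le C\big(t_l^{-a}\|\sigma\|_l^2+\|\sigma\|_l\,\|S_l^2\sigma\|_l\big).\tag{9}$$

*Step 4: summing over scales.* Put $B=\sup_{k\ge0}\|S_k^2\sigma\|_k$. This is finite, because the $S_k$ are uniformly bounded on the finite support of $\sigma$. Since $g^2\sigma=\delta_x$,

$$\delta_x-S_k^2\sigma=\sum_{l>k}(S_l^2-S_{l-1}^2)\sigma=\sum_{l>k}(2g_lS_l-g_l^2)\sigma.$$

Apply (7) once to $g_lS_l\sigma$ and twice to $g_l^2\sigma$, and then use (8) and (9). As $b<2a$, we get

$$\|\delta_x-S_k^2\sigma\|_k\le C\sum_{l>k}\Big(t_l^{b/2-a}\varepsilon+\big(t_l^{b/2-a}\varepsilon B\big)^{1/2}\Big)\le C\big(\varepsilon+\sqrt{\varepsilon B}\big).$$

Since $\|\delta_x\|_k=1$, it follows that $B\le C(1+\sqrt B)$, and so $B\le C$. Now take $k=0$ and test against $h=R_0(\cdot,x)$:

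$$\Big|1-\int hS_0^2\,d\sigma\Big|\le\|\delta_x-S_0^2\sigma\|_{R_0}\le C\sqrt\varepsilon.\tag{10}$$

To bound the integral, put $w=u_0-u_0(x)$. By (6),

$$h=e^{-w^2/2}R_0'(\cdot,x),\qquad R_0=\sum_{j\ge0}\frac1{j!}\big(w^je^{-w^2/2}\otimes w^je^{-w^2/2}\big)R_0'.$$

Since $R_0'(\cdot,x)\otimes R_0'(\cdot,x)\preceq R_0'$, we have $w^jh\otimes w^jh\preceq j!\,R_0$. Moreover, $|S_0(x)|\le C$, so $S_0^2$ is a quadratic polynomial in $w$ with bounded coefficients. Hence $|\int hS_0^2\,d\sigma|\le C\|\sigma\|_{R_0}\le C\varepsilon$. Together with (10), this gives $1\le C\sqrt\varepsilon$. $\square$

### 3.2. Proof of Theorem 1

*Part (a).* We first obtain (3) by the volume sampling argument of [2, 5, 8]. Let $\Sigma_m$ be the $m$th elementary symmetric function of the $\lambda_j$. Fredholm's identity states that

$$\int\det\big(K_\gamma(y_i,y_j)\big)_{i,j\le m}\,d\mu(y_1)\cdots d\mu(y_m)=m!\,\Sigma_m.$$

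If $\Sigma_m>0$, draw $(y_1,\dots,y_m)$ with density proportional to this determinant, and let $X=\{0,y_1,\dots,y_m\}$. Adding a point $x$ multiplies the determinant by $P_\gamma(x;X)^2$. Hence

$$\mathbb E\int P_\gamma^2\,d\mu=(m+1)\frac{\Sigma_{m+1}}{\Sigma_m}.$$

Any set of $m+1$ indices contains at least $m+1-k$ indices greater than $k$, so $(m+1-k)\Sigma_{m+1}\le\tau_k\Sigma_m$. For $m=2k$ the expectation is thus at most $2\tau_k$, and (3) holds with positive probability. If $\Sigma_{2k}=0$, take for $m$ the number of nonzero eigenvalues; the expectation is then zero.

For fixed $f$, the summands in $\mathcal Q_{n,k}$ are independent. Bound their variances by their second moments and average over $f$. This gives

$$\operatorname{error}(\mathcal Q_{n,k})^2\le\frac{Z^2}{n-2k}.$$

For $k=0$ we have $Z=\tau_0$. For $k=\lfloor n/4\rfloor$, Lemma 1(ii) gives $P_\beta\le\sqrt2P_\gamma^2$, so $Z\le2\sqrt2\,\tau_k$. Since $n-2k\ge n/2$, part (a) follows.

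*Part (b).* Fix $\alpha=(1+\beta)/2$ and $\theta=\beta/\alpha$. Suppose that $X$ consists of $0$ and at most $n$ other points. Then $K_\gamma(x,x)-P_\gamma(x)^2$ is a sum of at most $n$ squares of functions orthonormal in $H_\gamma$. By Ky Fan's principle, its integral is at most $\lambda_1+\dots+\lambda_n$. Lemma 2 therefore gives

$$\tau_n\le\int P_\gamma^2\,d\mu\le C\int P_\alpha^\theta\,d\mu,\tag{11}$$

where $C\ge1$ depends only on $\beta$.

Let the random measure $\nu$ be an unbiased $n$-point quadrature with error $e<\infty$. Choose a realization $\nu_0$ with $\|\mu-\nu_0\|_{K_\beta}\le e$, and let $X$ consist of its nodes and $0$. Take $\Lambda$ from Lemma 1 with $(a,b)=(\beta,\alpha)$. Write $\Lambda=\sum_ih_i\otimes h_i$, using an orthonormal basis of its reproducing kernel Hilbert space. All the $h_i$ vanish on $X$.

Put $\varphi_N=\sum_{i\le N}h_i^2$. For finitely supported $\eta$, the matrix $T_\eta=(\int h_ih_j\,d\eta)_{i,j\le N}$ has trace $\int\varphi_N\,d\eta$ and Frobenius norm at most $\|\eta\|_{\Lambda^2}$. Consequently

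$$\Big|\int\varphi_N\,d\eta\Big|\le\sqrt{\operatorname{rank}T_\eta}\;\|\eta\|_{\Lambda^2}\le C\sqrt{\operatorname{rank}T_\eta}\;\|\eta\|_{K_\beta}.\tag{12}$$

The rank never exceeds $N$, so $\varphi_N\in H_\beta$. For $\eta=\nu-\nu_0$ the rank is at most $n$, because $T_{\nu_0}=0$. By unbiasedness,

$$\int\varphi_N\,d\mu=\mathbb E\int\varphi_N\,d(\nu-\nu_0)\le C\sqrt n\;\mathbb E\|\nu-\nu_0\|_{K_\beta}\le2C\sqrt n\,e.$$

As $N\to\infty$, $\varphi_N$ increases to $2^{\theta/2-1}P_\alpha^\theta$. Part (b) now follows from (11).

*Part (c).* Let $\nu$ be a deterministic $n$-point quadrature with error $e$, and let $X$ consist of its nodes and $0$. Add a multiple of $\delta_0$ so that $\sigma=\mu-\nu$ has mass zero.

Put $\Phi_t(x,y)=\exp(-t|x-y|^{2\alpha})$. In the space with this kernel, choose an orthonormal basis $(h_i)$ of the span of $\Phi_t(\cdot,y)$, $y\in X$. The function $\varphi=1-\sum_ih_i^2$ is the conditional variance for $\Phi_t$ given $X$. It vanishes on $X$, and $\varphi\ge1-\exp(-2tP_\alpha^2)$ by Lemma 1(i). The trace estimate used in (12), together with $\Phi_t^2=\Phi_{2t}$, gives

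$$\int\varphi\,d\mu=-\sum_i\int h_i^2\,d\sigma\le\sqrt{n+1}\,\|\sigma\|_{\Phi_{2t}}.$$

With $U(u)=\mu\{P_\alpha^\theta>u\}$, the left side is at least $U(t^{-\theta/2})/2$. Squaring and applying (4), we get

$$\int_0^\infty u\,U(u)^2\,du\le Cne^2.\tag{13}$$

By (11), $\int_0^\infty U\ge\delta$, where $\delta=\tau_n/C\le M$. Since $P_\alpha(x)^\theta\le|x|^\beta$, we also have $U(u)\le\min\{1,(M/u)^{q/\beta}\}$. Set

$$u_0=\delta/4,\qquad u_1=C'M(M/\delta)^{\beta/(q-\beta)}.$$

For $C'=C'(\beta,q)$ large enough, each of $(0,u_0)$ and $(u_1,\infty)$ contributes at most $\delta/4$ to $\int U$. The Cauchy–Schwarz inequality on $(u_0,u_1)$ and (13) then give

$$\delta^2/4\le Cne^2\log(u_1/u_0).$$

Since $\log(u_1/u_0)\le C(\beta,q)\log(2M/\tau_n)$, the proof is complete. $\square$

### 3.3. Proof of Theorem 2

Constants may now depend on $d$ and $\beta$. For $\lambda>0$ put

$$\mathcal E(\lambda)=\min_{n\ge0}(n\lambda^2+e_n^2),\qquad\mathcal F(\lambda)=\min_{n\ge0}(n\lambda^2+s_n^2)=\sum_j\min(\lambda_j,\lambda)^2.$$

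It suffices to prove $\mathcal E\asymp\mathcal F$. Indeed, if $n\lambda^2>s_n^2$, we then have $\mathcal E(\lambda)\le Cn\lambda^2$. The minimizing index is thus at most $Cn$, and $e_{Cn}^2\le Cn\lambda^2$. Letting $n\lambda^2$ decrease to $s_n^2$ gives the first assertion, and the second follows symmetrically.

We compare both quantities with a sum over a cover adapted to $\mu$, in the spirit of Birman and Solomyak [3]. Below, $a\in\{\beta,\gamma\}$ and $m=d+1$. By the spectral representation of $K_a$, the space $H_a$ consists of the real functions

$$h(x)=\int(e^{i\langle x,\xi\rangle}-1)\hat h(\xi)\,d\xi\qquad\text{with}\qquad\|h\|_{H_a}^2=c\int|\hat h(\xi)|^2|\xi|^{d+2a}d\xi<\infty.$$

*Step 1: the cover.* Using open balls, define $\ell(0)=0$ and

$$\ell(x)=\sup\{r\le|x|/2:\ r^\beta\mu(B(x,r))\le\lambda\}.$$

This function is $1$-Lipschitz and is positive away from $0$. Take a maximal disjoint family of balls $B(x_i,\ell_i/20)$, where $x_i\ne0$ and $\ell_i=\ell(x_i)$. The balls $B_i=B(x_i,\ell_i/4)$ cover $\mathbb R^d\setminus\{0\}$. On the doubled ball $2B_i$ we have $\ell\asymp\ell_i$, so each $2B_i$ meets at most $C$ others. Put

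$$w_i=\ell_i^\beta\mu(B_i)\le\lambda,\qquad\mathcal W=\sum_iw_i^2.$$

The sum is finite because $\sum w_i\le C\tau_0$. We show that $\mathcal E(\lambda)\asymp\mathcal W\asymp\mathcal F(\lambda)$.

*Step 2: lower bounds.* Let $\psi_i\ge0$ be translates and dilates of one smooth function, with $\psi_i=1$ on $B_i$ and support in $2B_i$. For finite sums,

$$\Big\|\sum_iz_i\ell_i^a\psi_i\Big\|_{H_a}^2\le C\sum_iz_i^2.\tag{14}$$

To see this, let $h_k$ collect the terms with $2^{-k}\le\ell_i<2^{1-k}$, and let $\zeta_k^2$ be the sum of their $z_i^2$. Bounded overlap gives $\|\nabla^jh_k\|_2\le C2^{k(j-d/2-a)}\zeta_k$ for $j=0$ and $j=m$. The part of $h_k$ with frequencies $2^l\le|\xi|<2^{l+1}$ therefore has $H_a$-norm at most $C2^{-|k-l|/2}\zeta_k$. Young's convolution inequality gives (14).

Given an $n$-point quadrature, discard the at most $Cn$ indices for which $2B_i$ contains a node. Test the quadrature on finite sums $\sum w_i\ell_i^\beta\psi_i$ over the remaining indices. By (14), $Ce_n^2\ge\mathcal W-Cn\lambda^2$. Hence $\mathcal W\le C\mathcal E(\lambda)$.

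Next, split the indices into at most $C$ classes, in each of which the balls $2B_i$ are disjoint. Within a class,

$$\int\Big(\sum_iz_i\ell_i^\gamma\psi_i\Big)^2d\mu\ge\sum_iw_iz_i^2.$$

By (14) and the min–max principle, the $j$th largest $w_i$ in the class is at most $C\lambda_j$. It is also at most $\lambda$. Hence $\mathcal W\le C\mathcal F(\lambda)$.

*Step 3: the nodes.* Put $Y=\{0\}\cup\{x_i:w_i\ge c_1\lambda\}$ with $c_1>0$ small. We claim that

$$\operatorname{dist}(x,Y)\le C\ell(x)\qquad\text{for all }x.\tag{15}$$

Call $x\ne0$ *stable* if $\ell\ge\ell(x)/2$ on $B(x,3\ell(x))$. For such $x$, the radius $r=3\ell(x)/2$ is at most $|x|/2$, and so $r^\beta\mu(B(x,r))>\lambda$. At most $C$ balls $B_i$ meet $B(x,r)$, and they all have $\ell_i\asymp\ell(x)$. One of them has $w_i\ge c_1\lambda$, which proves (15) at stable points.

From an unstable point $x$, move by less than $3\ell(x)$ to a point where $\ell<\ell(x)/2$, and repeat. The path has length at most $6\ell(x)$. It either ends at a stable point, or reaches or converges to $0$. This proves (15).

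Order $Y$ by taking $y_0=0$ and letting $y_j$ be a point farthest from its predecessors. Let $r_j$ be its distance from them, with $r_0=\infty$. For each $k\in\mathbb Z$, the points $y_j$ with $r_j\ge2^{-k}$ are $2^{-k}$-separated, and every point of $Y$ is within $2^{-k}$ of one of them. For these pairs $(j,k)$ set $B_{jk}=B(y_j,C_12^{-k})$.

By (15), we can choose $C_1\ge1$ so that each $B_i$ with $2^{-k}\le\ell_i<2^{1-k}$ lies in some $B_{jk}$. Each $B_{jk}$ contains at most $C$ such balls.

Fix a finite subset of the unit ball on which no nonzero polynomial of degree at most $d$ vanishes. For each $j\ge1$, add to $Y$ the scaled copy of this set in the largest of the balls $B_{jk}$. The resulting set $X$ has $n_X\le C\mathcal W/\lambda^2$ nonzero points.

*Step 4: a Hardy inequality.* We show that every $h\in H_a$ vanishing on $X$ satisfies

$$\sum_i\ell_i^{-2a}\sup_{B_i}h^2\le C\|h\|_{H_a}^2.\tag{16}$$

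Let $p_{jk}$ be a best uniform approximation to $h$ on $B_{jk}$ by polynomials of degree at most $d$, and put $o_{jk}=2^{ka}\sup_{B_{jk}}|h-p_{jk}|$. We first verify the estimate

$$\sum_{j,k}o_{jk}^2\le C\|h\|_{H_a}^2,\tag{17}$$

which is of the type proved by Dorronsoro [6].

Write $h=\sum_l(h_l-h_l(0))$, where $h_l$ has frequencies $2^l\le|\xi|<2^{l+1}$, and let $\epsilon_l$ be the $H_a$-norm of the $l$th term. Sobolev's inequality bounds the squared error of best approximation of $h_l$ on $B_{jk}$ by

$$C2^{k(d-2m)}\int_{B_{jk}}|\nabla^mh_l|^2\quad(l\le k),\qquad C2^{ld}\int_{2B_{jk}}\big(h_l^2+2^{-2lm}|\nabla^mh_l|^2\big)\quad(l>k).$$

For fixed $k$, the balls $2B_{jk}$ have bounded overlap. Hence

$$\Big(\sum_jo_{jk}^2\Big)^{1/2}\le C\sum_{l\le k}2^{-(k-l)(m-d/2-a)}\epsilon_l+C\sum_{l>k}2^{-(l-k)a}\epsilon_l,$$

and Young's inequality gives (17).

Now put $\chi_{jk}=2^{-k(1-a)}\sup_{B_{jk}}|\nabla p_{jk}|$. Equivalence of norms on polynomials, applied to $p_{jk}-p_{j,k-1}$, gives

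$$\chi_{jk}\le2^{-(1-a)}\chi_{j,k-1}+C(o_{jk}+o_{j,k-1}).$$

For $j\ge1$ and the smallest admissible $k$, the added nodes ensure that $\chi_{jk}\le Co_{jk}$. For $j=0$, the sequence $\chi_{0k}$ is bounded, because $|h(x)|\le\|h\|_{H_a}|x|^a$. In both cases, iteration gives $\sum_k\chi_{jk}^2\le C\sum_ko_{jk}^2$. Finally, $h(y_j)=0$ implies

$$2^{ka}\sup_{B_{jk}}|h|\le2o_{jk}+C\chi_{jk}.$$

Together with (17) and Step 3, this proves (16).

*Step 5: upper bounds.* The error of the quadrature $I(A_Xf)$ is the supremum of $\int h\,d\mu$ over $h$ in the unit ball of $H_\beta$ that vanish on $X$. For such $h$, (16) gives

$$\int|h|\,d\mu\le\sum_iw_i\ell_i^{-\beta}\sup_{B_i}|h|\le C\sqrt{\mathcal W}.$$

Thus $\mathcal E(\lambda)\le n_X\lambda^2+C\mathcal W\le C\mathcal W$.

Next, restrict the form $\int h^2d\mu$ to the functions in $H_\gamma$ that vanish on $X$. Let $\lambda_j'$ be its eigenvalues and $h_j$ its orthonormal eigenfunctions. Then $\lambda_{j+n_X}\le\lambda_j'$. For $w_i>0$ put $\pi_{ij}=w_i^{-1}\int_{B_i}h_j^2\,d\mu$, so that $\lambda_j'\le\sum_i\pi_{ij}w_i$.

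By (16), $\sum_i\pi_{ij}\le C$. Also $\sum_jh_j^2\le P_\gamma^2\le\operatorname{dist}(\cdot,X)^\beta$, so (15) gives $\sum_j\pi_{ij}\le C$. Schur's test now yields $\sum_j(\lambda_j')^2\le C\mathcal W$. Hence $\mathcal F(\lambda)\le n_X\lambda^2+s_{n_X}^2\le C\mathcal W$. $\square$

## 4. EXAMPLES

We first recover the familiar upper bounds. By the first inequality in (11), $\tau_n\le\int\operatorname{dist}(x,X)^\beta d\mu$ for any set $X$ of $n$ points. Suppose that $\mu$ is finite and that its support can be covered by $O(r^{-s})$ balls of radius $r$ as $r\to0$. Then $\operatorname{error}(\mathcal Q_n^*)=O(n^{-1/2-\beta/s})$, the order found in [4, 17].

The gain over (2) need not require exponentially many points. Let $\mu$ be any finite measure on the unit sphere, where $K_\gamma(x,y)=1-2^{\gamma-1}(1-\langle x,y\rangle)^\gamma$. The expansion in powers of $\langle x,y\rangle$ has nonnegative coefficients, and those beyond degree $k$ sum to at most $(k+1)^{-\gamma}$. The terms up to degree $k$ have total rank at most $\binom{d+k}k$. Therefore

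$$\operatorname{error}(\mathcal Q_n^*)\le4(k+1)^{-\beta/2}\,\tau_0\,n^{-1/2}\qquad\text{for }n\ge4\binom{d+k}k.$$

Finally, fix $d$ and consider heavy tails. Suppose that $\rho(y)\asymp\rho(x)$ whenever $|x|/2\le|y|\le2|x|$. In Section 3.3 we then have $\ell(x)\asymp\min\{|x|,(\lambda/\rho(x))^{1/(d+\beta)}\}$ and $\mathcal W\asymp\int\rho^2\ell^{d+2\beta}dx$. With $p=d/(d+\beta)$, this gives

$$\mathcal E(\lambda)\asymp\mathcal F(\lambda)\asymp\int_{\mathbb R^d}\min\big\{|x|^{d+2\beta}\rho(x)^2,\ \lambda^{2-p}\rho(x)^p\big\}\,dx.$$

Summing over dyadic rings gives the orders below, as $\lambda\to0$ and $n\to\infty$. The weights are taken to be positive and continuous, and the constants depend on the weight. The last column is the order both of $\operatorname{error}(\mathcal Q_n^*)$ and of the least error of an unbiased quadrature.

| Order of $\rho$ at radius $r\to\infty$ | $\mathcal F(\lambda)$ | $e_n$ | Unbiased error |
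|---|---|---|---|
| $r^{-d-2}$ | $\lambda^{2-p}$ | $n^{-1/2-\beta/d}$ | $n^{-1/2-\beta/d}$ |
| $r^{-d-\beta}(\log r)^{-b}$, $1<b<1+\beta/d$ | $\lambda^{2-1/b}$ | $n^{1/2-b}$ | $n^{1/2-b}$ |
| $r^{-d-\beta}(\log r)^{-1}(\log\log r)^{-2}$ | $\lambda/\log^2(1/\lambda)$ | $n^{-1/2}/\log^2n$ | $n^{-1/2}/\log n$ |

The first row covers the rational test weight of [7]. The second shows that (1) alone guarantees no convergence exponent larger than $1/2$. The third shows that unbiasedness cannot be omitted from Theorem 1(b).
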